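# The Cover Number of a Sign Matrix Can Jump at Any Radius

Claude

*Autonomous unpublished manuscript*

**Abstract**

The cover number $N_\epsilon(A)$ is the least number of $\ell_\infty$ balls of radius $\epsilon$ that cover the convex hull of the columns of $A$. For a sign matrix with $n$ distinct columns and VC dimension $d$, and for $\epsilon<1$, Alon, Lee and Shraibman proved that $n\le N_\epsilon(A)\le n^{O(d/\epsilon^2)}$. We show that a single matrix can attain both bounds, at radii as close together as we please. For every $\theta\in(0,1)$ there are $n$-by-$n$ sign matrices with cover number $n^{O(1)}$ at every fixed radius above $\theta$, and $n^{\Omega(\log n)}$ at every fixed radius below $\theta$. In fact, every nonincreasing function $\alpha:(0,1)\to[1,2]$ occurs as the exponent in $\log N_\epsilon=(\log n)^{\alpha(\epsilon)+o(1)}$. Assuming the Exponential Time Hypothesis, the complexity of bilinear optimization over explicit sign matrices has a similar jump. The same construction shows that the largest cover number of an $n$-by-$n$ sign matrix with $\gamma_2$ norm at most $\gamma$ is $n^{\Theta(\gamma/\epsilon)}$, for $3\le\gamma\le\log n$ and $n^{-1/4}\le\epsilon\le1/2$.

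**Keywords and phrases** Cover number, VC dimension, Factorization norm, Approximate rank, Approximation algorithms

## 1 Introduction

Suppose we want to estimate the maximum of $p^TAq$, where the probability vectors $p$ and $q$ range over given polytopes. A set $S$ is an *$\epsilon$-net* for $A$ if every convex combination of columns of $A$ is within $\ell_\infty$ distance $\epsilon$ of a point of $S$. Given such a net, the maximum can be estimated to within $\epsilon$ by solving two linear programs per point. The cost of this method is governed by the *cover number* $N_\epsilon(A)$, the smallest size of an $\epsilon$-net. Alon, Lee, Shraibman and Vempala [4] applied it to Nash equilibria and dense subgraphs, using the volume bound

$$N_\epsilon(A)\le\left(1+2\|A\|_\infty/\epsilon\right)^{\operatorname{rank}(A)}.\tag{1}$$

Here $\|A\|_\infty=\max_{i,j}|A(i,j)|$.

Alon, Lee and Shraibman [3] went on to compare the cover number with VC dimension, the $\gamma_2$ norm and communication complexity. For a sign matrix with $n$ distinct columns and $\mathrm{VC}(A)\ge1$, and for $0<\epsilon<1$, their Lemma 26 and Theorem 18 give

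$$n\le N_\epsilon(A)\le n^{O(\mathrm{VC}(A)/\epsilon^2)}.\tag{2}$$

A square matrix has $\mathrm{VC}(A)\le\log n$, so the upper bound includes the quasi-polynomial bound of Lipton, Markakis and Mehta [12]. It is shown in [3] that this is tight for random matrices at radius $0.99$, and for Hadamard matrices at fixed radii below $1/2$.

How far can the gap in (2) be narrowed? One might hope for a better parameter of sign matrices that determines $\log N_\epsilon(A)$ up to a factor depending on $\epsilon$. For real matrices this is impossible for a trivial reason: multiplying a sign matrix by $\theta$ makes its cover number equal to $1$ at radius $\theta$. Bounds for real-valued classes therefore use scale-sensitive dimensions, as in [17]. For sign matrices, however, the choice of a constant error usually does not matter. VC dimension has no error parameter, and error reduction changes randomized communication complexity only by a constant factor.

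We show that the cover number admits no error reduction, even between arbitrarily close radii. For every $\theta\in(0,1)$ and every large $d$, Theorem 7 gives $n$-by-$n$ sign matrices of VC dimension $\Theta(d)$ with

$$N_{\theta+\eta}(A)\le n^{O(1/\eta^3)}\qquad\text{and}\qquad N_{\theta-\eta}(A)\ge n^{\Omega(\eta^3d)}$$

for all $0<\eta<\theta$. The implied constants are absolute, and $d$ can be as large as $\Omega(\log n)$. Thus, for any fixed radii $\epsilon_1<\epsilon_2<1$, an upper bound on $\log N_{\epsilon_1}$ and a lower bound on $\log N_{\epsilon_2}$ must differ by a factor $\Omega(\mathrm{VC}(A))$ on some matrices. This is exactly the gap in (2). Theorem 8 extends this to a characterization of all possible exponents in $\log N_\epsilon=(\log n)^{\alpha(\epsilon)+o(1)}$, for square sign matrices with distinct columns.

The small nets behind these results are not explained by the bounds of [3, 4]. Theorem 11 gives explicit sign matrices with $N_\epsilon(A)\le n^{O(1/\epsilon^3)}$ for all $\epsilon<1$, for which VC dimension, rank and the $\gamma_2$ norm give nothing better than $n^{O(\log n)}$. This remains so if we approximate $A$ by a sum of bounded matrices and use a different parameter for each summand.

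The jump also affects other algorithms. For any fixed $0<\epsilon_1<\epsilon_2<1$, Theorem 12 gives explicit sign matrices for which the optimization problem above is solvable in polynomial time to within $\epsilon_2$. Under the Exponential Time Hypothesis, accuracy $\epsilon_1$ requires time $n^{(\log n)^{1-o(1)}}$. Quasi-polynomial hardness is known for free games, where the matrix is part of the input [1] (see also [9]). Here there is just one matrix of each size, and the two accuracies can be arbitrarily close.

Finally, we find the correct dependence on $\gamma=\gamma_2(A)$. For square matrices, the bound in [3] is $(\gamma/\epsilon)^{O(\gamma^2\log n/\epsilon^2)}$. Standard arguments on entropy numbers improve this to $n^{O(\gamma/\epsilon)}$. We show that sign matrices attain the improved bound for $3\le\gamma\le\log n$ and $n^{-1/4}\le\epsilon\le1/2$. We also show that among sign matrices of $\frac12$-approximate rank at most $r$, the maximum of $\log N_\epsilon$ is $\Theta(r)$ for fixed $\epsilon\in(\frac12,1)$ and $\Theta(r^2)$ for fixed $\epsilon<\frac12$.

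Our examples come from one construction. A row or column is a vertex of a graph $G$ together with a labeling of its incident edges, and an entry checks agreement on a common edge. Matrices of this kind are familiar from the FGLSS reduction [7] and birthday repetition [1]. If $G$ has density $\theta$, then an average of columns with equal weight on all vertices records the labels of all the edges, but only with amplitude $\theta$. A larger amplitude requires concentrated weights. When $G$ is a good expander, we show that concentrated weights can expose only a few labels, no more than a constant number of columns would carry.

## 2 From Graphs to Sign Matrices

We write $J$ for the all-ones matrix, $\|\cdot\|$ for the Euclidean and spectral norms, and $\log$ for the logarithm to base two. A set of columns is *shattered* if one can choose a threshold for each of them so that every pattern of "above" and "below" occurs in some row. The largest size of a shattered set is $\mathrm{VC}(A)$. The norm $\gamma_2(A)$ is the minimum of $\max_{i,j}\|\xi_i\|\|\zeta_j\|$ over all factorizations $A(i,j)=\langle\xi_i,\zeta_j\rangle$.

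### 2.1 The Construction

A graph is a symmetric Boolean matrix $G$ without zero rows, so loops are allowed. Its vertex set $V$ has size $D$. The neighborhood of $u$ is $\Gamma(u)$, its degree is $d_u$, and the maximum degree is $\Delta$.

► **Definition 1.** Let $b\ge2$ be an integer. The rows and columns of the Boolean matrix $M=M(G,b)$ are indexed by the pairs $(u,x)$ with $u\in V$ and $x\in\mathbb Z_b^{\Gamma(u)}$, and

$$M\big((u,x),(v,y)\big)=1\iff v\in\Gamma(u)\ \text{ and }\ x_v=y_u.$$

The associated sign matrix is $A(G,b)=2M-J$.

These matrices are symmetric, and $N_\epsilon(A(G,b))=N_{\epsilon/2}(M)$. Their size $n=\sum_ub^{d_u}$ satisfies

$$\max\{2D,\ b^\Delta\}\le n\le Db^\Delta.\tag{3}$$

► **Lemma 2.** *The matrix $A=A(G,b)$ has distinct columns, and $\gamma_2(A)\le2\Delta+1$. If $D\le2^\Delta$, then $\Delta\le\mathrm{VC}(A)\le3\Delta$.*

**Proof.** For $u\in\Gamma(v)$, the restriction of column $(v,y)$ of $M$ to the rows $(u,\cdot)$ is the indicator of $\{x:x_v=y_u\}$. This set determines $v$ and $y_u$, so the columns are distinct.

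Take orthonormal vectors $e_{u,v,c}$, for $u,v\in V$ and $c\in\mathbb Z_b$. The entries of $M$ are the inner products of $\sum_{v\in\Gamma(u)}e_{u,v,x_v}$ with $\sum_{u\in\Gamma(v)}e_{u,v,y_u}$. Hence $\gamma_2(M)\le\Delta$ and $\gamma_2(A)\le2\Delta+1$.

Fix a vertex $u$ of degree $\Delta$ and choose one column $(v,\cdot)$ for each $v\in\Gamma(u)$. These columns are shattered by the rows $(u,\cdot)$. Conversely, suppose that $s\Delta$ columns are shattered, of which $s_v$ have first coordinate $v$. For each $u$, the rows $(u,\cdot)$ induce at most $\prod_{v\in\Gamma(u)}(1+s_v)\le(1+s)^\Delta$ patterns on them, by the AM–GM inequality. Thus $2^{s\Delta}\le D(1+s)^\Delta\le(2+2s)^\Delta$, which gives $s\le3$. ◀

### 2.2 Lower Bounds via the Minimum Degree

We need a bound on families of words that agree pairwise. The exact extremal results are due to Kleitman [11] and to Ahlswede and Khachatrian [2]. The following crude form is enough for us.

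► **Lemma 3.** *Let $0<\kappa<1$. If every two members of $\mathcal F\subseteq\mathbb Z_b^t$ agree in at least $\kappa t$ coordinates, then $|\mathcal F|/b^t\le b^{-\kappa^3t/4}$.*

**Proof.** Assume $\mathcal F$ is nonempty and put $\rho=|\mathcal F|/b^t$. Counting the words that agree with one fixed member in at least $\kappa t$ places gives $\rho\le2^tb^{-\kappa t}$. If $b^\kappa\ge4$, this is at most $b^{-\kappa t/2}$ and we are done.

Otherwise $\kappa\ln b<2$. Let $h(x)$ be the Hamming distance from $x$ to $\mathcal F$. Then $h=0$ on $\mathcal F$, and $h\ge\kappa t$ on the translate $\mathcal F+(1,\dots,1)$. Both sets have density $\rho$. So, for uniform $x$, one of the events $h\le\mathbb Eh-\kappa t/2$ and $h\ge\mathbb Eh+\kappa t/2$ has probability at least $\rho$. By the bounded differences inequality [13], each has probability at most $e^{-\kappa^2t/2}\le b^{-\kappa^3t/4}$. ◀

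► **Theorem 4.** *Let $0<\kappa<1$, and suppose that $\epsilon D\le(1-\kappa)d_u$ for every vertex $u$. Then*

$$N_\epsilon(A(G,b))\ge b^{(\kappa^3/4)\sum_ud_u}.$$

**Proof.** Consider the tuples $z=(z^u)_{u\in V}$ with $z^u\in\mathbb Z_b^{\Gamma(u)}$. Given $z$, take for each $v$ the column $(v,y)$ of $M$ with $y_u=z^u_v$ for all $u\in\Gamma(v)$. The average $f_z$ of these $D$ columns satisfies

$$f_z(u,x)=\frac1D\,\big|\{v\in\Gamma(u):x_v=z^u_v\}\big|.$$

Suppose $f_z$ and $f_{z'}$ lie in the same ball of radius $\epsilon/2$. Comparing them in row $(u,z^u)$ shows that $z^u$ and $z'^u$ differ in at most $\epsilon D$ places. They therefore agree in at least $\kappa d_u$ places.

Apply Lemma 3 for each $u$. The tuples $z$ for which $f_z$ lies in a given ball are contained in a product set of density at most $\prod_ub^{-\kappa^3d_u/4}$. The number of balls in a cover is at least the reciprocal of this density. ◀

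### 2.3 Upper Bounds via the Spectral Norm

The next lemma says that, whatever the weights, deleting a few incidences leaves every neighborhood with weight little more than the density.

► **Lemma 5.** *Let $\theta\ge0$, $\eta>0$ and $\lambda=\|G-\theta J\|$. Let $w$ be a nonnegative weight function on $V$ of total weight at most $1$. There are sets $H_u\subseteq\Gamma(u)$ such that*

$$\sum_u|H_u|\le\frac{\lambda^2}{\eta^2}\qquad\text{and}\qquad w(\Gamma(u)\setminus H_u)\le\theta+\eta\ \text{ for every }u.$$

**Proof.** Number the vertices so that $w_1\ge\dots\ge w_D$. Then $iw_i\le1$ for every $i$. Let $w^{(s)}$ be obtained from $w$ by setting the first $s$ coordinates to zero. Let $s_u$ be the least $s\ge0$ for which $(Gw^{(s)})_u\le\theta+\eta$, and put $H_u=\Gamma(u)\cap\{1,\dots,s_u\}$. The second requirement holds by definition.

If $s<s_u$, then coordinate $u$ of $(G-\theta J)w^{(s)}$ exceeds $\eta$. For a given $s$, this happens for at most $\lambda^2\|w^{(s)}\|^2/\eta^2$ vertices $u$. Therefore

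$$\sum_us_u=\sum_{s=0}^{D-1}|\{u:s_u>s\}|\le\frac{\lambda^2}{\eta^2}\sum_{s=0}^{D-1}\sum_{i>s}w_i^2=\frac{\lambda^2}{\eta^2}\sum_iiw_i^2\le\frac{\lambda^2}{\eta^2}.$$

Since $|H_u|\le s_u$, the first requirement follows. ◀

► **Theorem 6.** *Let $A=A(G,b)$ have size $n$, let $\theta\ge0$, and put $\lambda=\|G-\theta J\|$. For every positive integer $k$,*

$$N_{\theta+4/k}(A)\le n^{3k+2k^3\lambda^2/\Delta}.$$

*Given $G$, $b$, $k$ and a rational $\theta$, such a net can be listed deterministically in time polynomial in this bound and the input length.*

**Proof.** Let $f$ be the mean of a random column $(v,y)$ of $M$, drawn from an arbitrary distribution. Let $w$ be the distribution of $v$. Let $\pi_{uv}$ be the distribution of $y_u$ conditioned on $v$, chosen arbitrarily if $w_v=0$. Then

$$f(u,x)=\sum_{v\in\Gamma(u)}w_v\,\pi_{uv}(x_v).$$

We first round the weights. Start with $W=\emptyset$. As long as some $u$ has $w(\Gamma(u)\setminus W)>1/k$, add $\Gamma(u)$ to $W$. This stops after fewer than $k$ steps. So $|W|\le k\Delta$, and there are at most $(D+1)^k$ possible sets $W$.

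For $v\in W$, let $\tilde w_v$ be $w_v$ rounded down to a multiple of $1/(k\Delta)$. Outside $W$, let $\tilde w_v=0$. For every $u$ we have

$$\sum_{v\in\Gamma(u)}(w_v-\tilde w_v)\le\frac2k.$$

Given $W$, there are at most $\binom{2k\Delta}{k\Delta}\le4^{k\Delta}$ possibilities for $\tilde w$. By (3), there are at most $n^{3k}$ possibilities in all.

For each possible $\tilde w$, fix the sets $H_u$ given by Lemma 5 with $\eta=1/k$. For $v\in H_u$, obtain $\tilde\pi_{uv}$ by rounding each value of $\pi_{uv}$ down to a multiple of $1/k$. There are at most $(b+1)^k\le b^{2k}$ possible results for each pair $(u,v)$, and at most $k^2\lambda^2$ such pairs. Define

$$g(u,x)=\sum_{v\in H_u}\tilde w_v\,\tilde\pi_{uv}(x_v).$$

As $b^\Delta\le n$, the number of possible vectors $g$ is at most $n^{3k}b^{2k^3\lambda^2}\le n^{3k+2k^3\lambda^2/\Delta}$.

The error $f(u,x)-g(u,x)$ equals

$$\sum_{v\in\Gamma(u)}(w_v-\tilde w_v)\pi_{uv}(x_v)+\sum_{v\in\Gamma(u)\setminus H_u}\tilde w_v\pi_{uv}(x_v)+\sum_{v\in H_u}\tilde w_v(\pi_{uv}-\tilde\pi_{uv})(x_v).$$

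The three sums are nonnegative, and are at most $2/k$, $\theta+1/k$ and $1/k$ respectively. Hence $0\le f-g\le\epsilon$, where $\epsilon=\theta+4/k$. The vectors $g+\epsilon/2$ thus form an $\epsilon/2$-net for $M$, which gives an $\epsilon$-net for $A$.

To list the net, run through all choices of $W$, $\tilde w$ and $\tilde\pi$, computing the sets $H_u$ as in Lemma 5. ◀

## 3 The Cover Number and VC Dimension

### 3.1 A Jump at a Prescribed Radius

For a random graph of density $\theta$, Theorem 4 applies at radii below $\theta$ and Theorem 6 applies at radii above $\theta$. This gives our main result.

► **Theorem 7.** *There are absolute constants $c,C>0$ with the following property. For every $\theta\in(0,1)$ and all integers $d\ge d_0(\theta)$ and $b\ge2$, there is a symmetric $n$-by-$n$ sign matrix $A$ with distinct columns such that*

1. *$b^d\le n\le b^{3d}$ and $d\le\mathrm{VC}(A)\le6d$,*
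2. *$N_{\theta+\eta}(A)\le n^{C/\eta^3}$ for all $0<\eta\le1$,*
3. *$N_{\theta-\eta}(A)\ge n^{c\eta^3d}$ for all $0<\eta<\theta$.*

*In particular, when $b=2$ the cover number is $n^{O(1)}$ at every fixed radius above $\theta$ and $n^{\Omega(\log n)}$ at every fixed radius below $\theta$.*

**Proof.** Let $D=\lceil3d/(2\theta)\rceil$. Choose the entries of $G$ on and above the diagonal independently, each equal to $1$ with probability $\theta$. Füredi and Komlós [8] proved that, for fixed $\theta$ and with probability tending to $1$,

$$\lambda=\|G-\theta J\|\le\big(2\sqrt{\theta(1-\theta)}+o(1)\big)\sqrt D.$$

By Hoeffding's inequality and a union bound, with probability tending to $1$ we also have

$$\left|\frac{d_u}D-\theta\right|\le\frac{d^{-1/3}}2\quad\text{for every }u.\tag{4}$$

For $d\ge d_0(\theta)$ we can therefore fix a graph that satisfies (4) and has $\lambda^2\le8d$, $D\le2^d$, and $d\le d_u\le2d$ for every $u$. Let $A=A(G,b)$. The first item follows from (3) and Lemma 2. Since $\lambda^2\le8\Delta$, the second follows from Theorem 6 with $k=\lceil4/\eta\rceil$.

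For the third item take $c=1/96$. If $\eta<d^{-1/3}$, the claimed bound is less than $n$ and follows from (2). Otherwise (4) gives $d_u/D\ge\theta-\eta/2$ for every $u$. As $(1-\eta/2)(\theta-\eta/2)\ge\theta-\eta$, we may apply Theorem 4 with $\kappa=\eta/2$. Using $b^d\ge n^{1/3}$ and $D\ge d$, we get

$$N_{\theta-\eta}(A)\ge b^{\eta^3Dd/32}\ge n^{\eta^3d/96}.$$

Finally, when $b=2$ we have $d\ge\frac13\log n$. ◀

### 3.2 All Possible Growth Rates

By combining jumps at many radii, we can prescribe the cover number at all radii at once.

► **Theorem 8.** *For a function $\alpha:(0,1)\to\mathbb R$, the following are equivalent.*

1. *There is a sequence of $n$-by-$n$ sign matrices $A$ with distinct columns and $n\to\infty$, along which $\log N_\epsilon(A)=(\log n)^{\alpha(\epsilon)+o(1)}$ for every fixed $\epsilon\in(0,1)$.*
2. *The function $\alpha$ is nonincreasing and takes values in $[1,2]$.*

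**Proof.** The first statement implies the second, by (2) and the monotonicity of $N_\epsilon$ in $\epsilon$.

For the converse, suppose that $A$ has sign matrices $A_1,\dots,A_t$ as diagonal blocks and equals $-1$ elsewhere. For every positive integer $k$ and every $\epsilon>2/k$,

$$\max_jN_\epsilon(A_j)\le N_\epsilon(A)\le(k+1)^t\prod_jN_{\epsilon-2/k}(A_j).\tag{5}$$

The first inequality holds because each $A_j$ is a submatrix. For the second, pass to the Boolean matrix $(A+J)/2$. A point of its convex hull has the form $(p_1f_1,\dots,p_tf_t)$, where $p$ is a probability vector and $f_j$ lies in the hull of block $j$. Round each $p_j$ down to a multiple of $1/k$, and replace $f_j$ by the nearest point of an $(\epsilon/2-1/k)$-net. The total error is at most $\epsilon/2$.

A monotone function has at most countably many discontinuities. Let $\epsilon_1,\epsilon_2,\dots$ enumerate a countable dense subset of $(0,1)$ that contains all the discontinuities of $\alpha$. Fix $t$, and choose $k$ so that the numbers $0,1,\epsilon_1,\dots,\epsilon_t$ are more than $4/k$ apart. For a large integer $L$ and $j\le t$, put

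$$\theta_j=\epsilon_j+\frac1k,\qquad d_j=\max\big\{d_0(\theta_j),\ \lceil L^{\alpha(\epsilon_j)-1}\rceil\big\},\qquad b_j=\lceil2^{L/d_j}\rceil.$$

Let $A_j$ be the matrix of Theorem 7 with these parameters, and form $A$ as above. Every column has a $+1$ in its own block, so the columns of $A$ are distinct.

For now, let $L\to\infty$ and allow implied constants to depend on $t$. We have $d_j\le L$, so the logarithms of the sizes of $A_j$ and of $A$ are $\Theta(L)$. Fix $i\le t$. By (5) and the third item of Theorem 7,

$$\log N_{\epsilon_i}(A)=\Omega(d_iL)=\Omega\big(L^{\alpha(\epsilon_i)}\big).$$

For a matching upper bound we estimate each factor in (5).

- If $\epsilon_j<\epsilon_i$, then $\epsilon_i-2/k\ge\theta_j+1/k$. Theorem 7 gives $\log N_{\epsilon_i-2/k}(A_j)=O(L)$.
- If $\epsilon_j\ge\epsilon_i$, then $\alpha(\epsilon_j)\le\alpha(\epsilon_i)$. By (2), $\log N_{\epsilon_i-2/k}(A_j)=O(d_jL)=O(L^{\alpha(\epsilon_i)})$.

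Hence $\log N_{\epsilon_i}(A)=\Theta((\log n)^{\alpha(\epsilon_i)})$. We can therefore choose $L=L(t)\ge t$ so that

$$\left|\frac{\log\log N_{\epsilon_i}(A)}{\log\log n}-\alpha(\epsilon_i)\right|\le\frac1t\quad\text{for all }i\le t.$$

As $t\to\infty$, the resulting matrices have the required behavior at every $\epsilon_i$. At any other radius $\alpha$ is continuous, and the conclusion follows by comparing with points $\epsilon_i$ on either side. ◀

### 3.3 An Explicit Example

Let $\ell$ be a prime, $1\le a<\ell$ and $t\ge1$. Let $G_{\ell,a,t}$ be the graph on $\mathbb F_\ell^t\times\mathbb F_\ell$ in which $(u,s)$ and $(u',s')$ are adjacent when $\langle u,u'\rangle+s+s'\in\{0,\dots,a-1\}$. Its spectrum is given by a standard character computation.

► **Lemma 9.** *The graph $G=G_{\ell,a,t}$ has $D=\ell^{t+1}$ vertices and is regular of degree $\Delta=a\ell^t$. Moreover, $\|G-\frac a\ell J\|^2\le a\Delta$.*

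**Proof.** Given $(u,s)$ and $u'$, there are $a$ choices for $s'$, which gives the degree. Let $\omega=e^{2\pi i/\ell}$, and expand the indicator of $\{0,\dots,a-1\}$ as $\sum_jc_j\omega^{jz}$. Then $c_0=a/\ell$ and $|c_j|\le a/\ell$, and

$$G-\frac a\ell J=\sum_{j\ne0}c_j\,F_j\otimes\chi_j\chi_j^T,$$

where $F_j(u,u')=\omega^{j\langle u,u'\rangle}$ and $\chi_j(s)=\omega^{js}$. We have $\|F_j\|=\ell^{t/2}$, and the vectors $\chi_j$ are orthogonal with norm $\sqrt\ell$. So the summands have mutually orthogonal row spaces and mutually orthogonal column spaces. The norm of the sum is then the largest norm of a summand, which is at most $a\ell^{t/2}=\sqrt{a\Delta}$. ◀

We next show that the small nets of Theorem 6 cannot be obtained from the earlier upper bounds. Let $G$ be $\Delta$-regular, let $b=2$, and write the two labels as $\pm1$. For a real matrix $B$ indexed like $A(G,2)$, define

$$\Phi(B)=\mathbb E\big[x_v\,y_u\,B((u,x),(v,y))\big].$$

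Here $(u,v)$ is a uniform ordered pair of adjacent vertices, and $x,y$ are independent uniform labelings. The functional $\Phi$ is linear. It satisfies $\Phi(B^T)=\Phi(B)$, $|\Phi(B)|\le\|B\|_\infty$ and $\Phi(A(G,2))=1$.

► **Lemma 10.** *There is an absolute constant $C$ such that every such matrix $B$ satisfies*

$$\Phi(B)\le\frac{\gamma_2(B)}\Delta\qquad\text{and}\qquad\Phi(B)\le C\|B\|_\infty\sqrt{\frac{\mathrm{VC}(B)}\Delta}.$$

**Proof.** Write $B((u,x),(v,y))=\gamma_2(B)\langle\xi_{u,x},\zeta_{v,y}\rangle$ with vectors of norm at most $1$. Put $\hat\xi_{uv}=\mathbb E_x[x_v\xi_{u,x}]$ and $\hat\zeta_{uv}=\mathbb E_y[y_u\zeta_{v,y}]$. By Parseval's identity, $\sum_v\|\hat\xi_{uv}\|^2\le1$ for each $u$, and $\sum_u\|\hat\zeta_{uv}\|^2\le1$ for each $v$. The Cauchy–Schwarz inequality now gives

$$\Phi(B)=\frac{\gamma_2(B)}{D\Delta}\sum_u\sum_{v\in\Gamma(u)}\langle\hat\xi_{uv},\hat\zeta_{uv}\rangle\le\frac{\gamma_2(B)}\Delta.$$

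For the second inequality we use Dudley's bound (see [6, Chapters 3–4]). It states that if $\mathcal S\subseteq\{\pm1\}^\Delta$ has VC dimension at most $d$ and $\sigma$ is a uniform sign vector, then $\mathbb E\max_{s\in\mathcal S}\langle\sigma,s\rangle\le C\sqrt{d\Delta}$.

Suppose first that $B$ is a sign matrix. Then $\Phi(B)$ is an average, over $u$ and over choices of one column $(v,y^v)$ for each $v\in\Gamma(u)$, of

$$\frac1\Delta\,\mathbb E_x\sum_{v\in\Gamma(u)}x_vy^v_u\,B((u,x),(v,y^v)).$$

The signs $\sigma_v=x_vy^v_u$ are independent and uniform. Replacing row $(u,x)$ by the row that maximizes the sum shows that this expression is at most $C\sqrt{\mathrm{VC}(B)/\Delta}$.

In general, put $K=\|B\|_\infty$ and write $B=\frac12\int_{-K}^K\operatorname{sign}(B-\tau J)\,d\tau$. Unless $\tau$ is an entry of $B$, the integrand is a sign matrix of VC dimension at most $\mathrm{VC}(B)$. The claim follows by linearity. ◀

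► **Theorem 11.** *Let $\ell$ be prime, and let $A=A(G_{\ell,1,1},2)$, which has size $n=\ell^22^\ell$. Then $N_\epsilon(A)\le n^{O(1/\epsilon^3)}$ for all $0<\epsilon<1$.*

*On the other hand, fix $\delta<1$ and $K\ge1$. If $\|A-(B_1+B_2+B_3+B_4)\|_\infty\le\delta$ and $\|B_i\|_\infty\le K$ for each $i$, then*

$$\max\Big\{\mathrm{VC}(B_1),\ \mathrm{VC}(B_2^T),\ \gamma_2(B_3),\ \sqrt{\operatorname{rank}(B_4)}\Big\}=\Omega(\log n).$$

**Proof.** Here $\Delta=\ell\ge\frac13\log n$. If $\epsilon\ge2/\ell$, apply Lemma 9 and Theorem 6 with $\theta=1/\ell$ and $k=\lceil8/\epsilon\rceil$. If $\epsilon<2/\ell$, then $\mathrm{VC}(A)\le3\ell<6/\epsilon$, and (2) gives the bound.

For the second part, $\sum_i\Phi(B_i)\ge1-\delta$, so some $\Phi(B_i)$ is at least $(1-\delta)/4$. Apply Lemma 10 to this summand, or to its transpose if $i=2$. If $i=4$, also use $\gamma_2(B_4)\le K\sqrt{\operatorname{rank}(B_4)}$ (see [3, Theorem 8]). ◀

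## 4 Algorithmic Applications

For a fixed sequence of matrices, consider the following problem. The input specifies a matrix $A$ of the sequence and two nonempty polytopes $P,Q$ of probability vectors. Each polytope is given by rational linear constraints, with auxiliary variables allowed. The task is to estimate

$$\operatorname{val}(P,Q)=\max_{p\in P,\ q\in Q}p^TAq.$$

We use the Exponential Time Hypothesis (ETH) in the form that satisfiability of 3-CNF formulas with $N$ clauses cannot be decided in time $2^{o(N)}$ [10].

We also use the theorem of Moshkovitz and Raz [14]. A *projection game* is a bipartite multigraph with a map $\phi_e:\Sigma\to\mathbb Z_b$ on each edge $e$. A labeling of the left vertices by $\Sigma$ and of the right vertices by $\mathbb Z_b$ satisfies $e$ if $\phi_e$ maps the label of its left end to the label of its right end. Their theorem gives, for every fixed $\delta>0$, finite alphabets and a polynomial time reduction from formulas with $N$ clauses to games with $T\le N^{1+o(1)}$ edges. If the formula is satisfiable, some labeling satisfies all the edges. Otherwise no labeling satisfies more than $\delta T$ of them.

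► **Theorem 12.** *Fix $0<\epsilon_1<\epsilon_2<1$. There is a sequence of $n$-by-$n$ sign matrices, each constructible in time $\operatorname{poly}(n)$, for which the following hold.*

1. *The value $\operatorname{val}(P,Q)$ can be estimated to within $\epsilon_2$ in deterministic polynomial time.*
2. *Assuming ETH, for every fixed $0<c<1$, no deterministic algorithm estimates it to within $\epsilon_1$ in time $n^{(\log n)^{1-c}}$ times a polynomial in the input length.*

**Proof.** Choose a prime $\ell$ and an integer $a$ so that $\theta=a/\ell$ lies strictly between $\epsilon_1$ and $\epsilon_2$. Choose $\delta>0$ with $\theta(1-2\delta)>\epsilon_1$, and let $b$ be the alphabet size given by [14] for this $\delta$. The matrices are $A(G_{\ell,a,t},b)$ for $t=1,2,\dots$

Fix $k$ such that $\epsilon=\theta+4/k\le\epsilon_2$. By Theorem 6 and Lemma 9, an $\epsilon$-net can be listed in polynomial time. Following [3, 4], we use linear programming to find the net points $z$ for which some $q\in Q$ has $\|Aq-z\|_\infty\le\epsilon$. We output the largest value of $\max_{p\in P}p^Tz$ over these points. This is within $\epsilon$ of $\operatorname{val}(P,Q)$.

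For the lower bound, take a game with $T$ edges produced by the reduction, and let $t$ be least with $D\Delta\ge T$. Then $D\Delta=O(T)$, so $\log n=O(\sqrt T)$. Assign a game edge $e(u,v)$ to each of the $D\Delta$ ordered adjacent pairs $(u,v)$, as evenly as possible. Each game edge is used at most $2D\Delta/T$ times.

As auxiliary variables, introduce a distribution $\mu_i$ on $\Sigma$ for each left vertex $i$, and a distribution $\nu_j$ on $\mathbb Z_b$ for each right vertex $j$. The polytopes are as follows.

- $P$ consists of the distributions on rows $(u,x)$ for which $u$ is uniform and, for some choice of the $\mu_i$, the law of $x_v$ given $u$ is the image of $\mu_i$ under $\phi_e$ whenever $e=e(u,v)$ has left end $i$.
- $Q$ consists of the distributions on columns $(v,y)$ for which $v$ is uniform and, for some choice of the $\nu_j$, the law of $y_u$ given $v$ is $\nu_j$ whenever $e(u,v)$ has right end $j$.

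These constraints are linear, because the marginals of $u$ and $v$ are fixed. Every choice of the $\mu_i$ and $\nu_j$ is feasible, by taking independent coordinates.

Draw a labeling of the game independently from the $\mu_i$ and $\nu_j$. Then

$$p^TMq=\frac1{D^2}\sum_u\sum_{v\in\Gamma(u)}\Pr[e(u,v)\text{ is satisfied}].$$

If the formula is satisfiable, the maximum of this expression is $\Delta/D=\theta$. Otherwise it is at most $2\delta\theta$. The corresponding values of $\operatorname{val}(P,Q)$ differ by at least $2\theta(1-2\delta)>2\epsilon_1$, so an estimate to within $\epsilon_1$ distinguishes the two cases. An algorithm as in the statement would decide satisfiability in time $\operatorname{poly}(N)+2^{O(T^{1-c/2})}=2^{o(N)}$. ◀

## 5 Tight Bounds in Terms of $\gamma_2$ and Approximate Rank

### 5.1 The Factorization Norm

The upper bound below is assembled from known ideas. Splitting a factorization and covering each factor separately is standard in the theory of entropy numbers (see Carl [5]). We handle the first factor by Maurey's sampling argument [16] and the second by a perceptron argument, in the spirit of Zhang [18].

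► **Lemma 13.** *Let $A$ be a real $m$-by-$n$ matrix with $\gamma_2(A)\le\gamma$. If $s,t$ are positive integers with $st\ge\gamma^2/\epsilon^2$, then $N_\epsilon(A)\le n^s(2m+1)^t$.*

**Proof.** Write $A(i,j)=\gamma\langle\xi_i,\zeta_j\rangle$ with vectors of norm at most $1$, and put $\tau=\epsilon/\gamma$. Let $\zeta$ be a convex combination of the $\zeta_j$. The average of $s$ independent samples from this combination has expected squared distance at most $1/s$ from $\zeta$. Start from such an average $z$ with $\|\zeta-z\|^2\le1/s$.

As long as there are an index $i$ and a sign $\sigma$ with $\sigma\langle\xi_i,\zeta-z\rangle>\tau$, replace $z$ by $z+\sigma\tau\xi_i$. Each step lowers $\|\zeta-z\|^2$ by more than $\tau^2$, so there are at most $1/(s\tau^2)\le t$ steps. At the end, $(\gamma\langle\xi_i,z\rangle)_i$ is within $\epsilon$ of $(\gamma\langle\xi_i,\zeta\rangle)_i$ in every coordinate. There are at most $n^s(2m+1)^t$ possible final vectors $z$. ◀

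Our construction shows that this is optimal in $\gamma$ and $\epsilon$ simultaneously, even for sign matrices.

► **Theorem 14.** *Let $3\le\gamma\le\log n$ and $n^{-1/4}\le\epsilon\le1/2$. The maximum of $N_\epsilon(A)$ over $n$-by-$n$ sign matrices with $\gamma_2(A)\le\gamma$ is $n^{\Theta(\gamma/\epsilon)}$, with absolute implied constants.*

**Proof.** The upper bound is Lemma 13 with $s=t=\lceil\gamma/\epsilon\rceil$. For the lower bound, put

$$\Delta=\left\lfloor\frac{\gamma-1}2\right\rfloor\ge\frac\gamma5,\qquad k=\left\lfloor\frac1{2\epsilon}\right\rfloor\ge\frac1{4\epsilon},\qquad b=\big\lfloor n^{1/(2\Delta)}\big\rfloor.$$

Since $2\Delta\le\log n$, we have $b\ge2$ and $n^{1/4}\le b^\Delta\le n^{1/2}$.

Let $G$ be the disjoint union of $k$ complete graphs, each on $\Delta$ vertices and with all loops. It is $\Delta$-regular, and $D=k\Delta\le\frac14n^{1/4}\log n\le n^{1/2}$. So $A(G,b)$ has size at most $n$, and by Lemma 2 its $\gamma_2$ norm is at most $\gamma$. Repeat rows and columns to obtain a matrix $A$ of size exactly $n$. This changes neither $\gamma_2$ nor the cover number.

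Since $\epsilon D\le\Delta/2$, Theorem 4 with $\kappa=1/2$ gives

$$N_\epsilon(A)\ge b^{k\Delta^2/32}\ge n^{k\Delta/128}\ge n^{\gamma/(2560\epsilon)}.$$ ◀

For fixed $\epsilon$ the restriction $\gamma\le\log n$ loses nothing, because at $\gamma=\log n$ the lower bound already meets the general bound $n^{O(\log n)}$.

### 5.2 Approximate Rank

Let $\operatorname{rank}_\delta(A)$ be the least rank of a matrix $B$ with $\|A-B\|_\infty\le\delta$. At fixed radii above $\delta$, the bound (1) shows that $\log N_\epsilon(A)$ is at most linear in $\operatorname{rank}_\delta(A)$. At smaller radii, the results of [3] give a quadratic bound for sign matrices. For $\delta=1/2$ both bounds are tight.

► **Theorem 15.** *As $r\to\infty$, the maximum of $\log N_\epsilon(A)$ over sign matrices with $\operatorname{rank}_{1/2}(A)\le r$ is $\Theta(r)$ for every fixed $\epsilon\in(\frac12,1)$, and $\Theta(r^2)$ for every fixed $\epsilon\in(0,\frac12)$.*

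**Proof.** An approximating matrix has entries bounded by $3/2$, so (1) gives $N_{1/2+\eta}(A)\le(1+3/\eta)^r$. In particular, $A$ has at most $13^r$ distinct columns. The same holds for rows, so $\mathrm{VC}(A)=O(r)$, and (2) gives $\log N_\epsilon(A)=O(r^2/\epsilon^2)$. This proves both upper bounds. The $r$-by-$2^r$ matrix of all sign vectors has $N_\epsilon\ge2^r$ for every $\epsilon<1$, which proves the linear lower bound.

For the quadratic lower bound, let $D=\lfloor(r-1)/2\rfloor$. Let $X=A(G,2)$, where $G$ is the complete graph on $D$ vertices with all loops. With labels $\pm1$, the entries of $X$ are $x_vy_u$. On the same index set, define the sign matrix

$$R\big((u,x),(v,y)\big)=\min\{x_v,y_u\}=\frac{x_v+y_u-1}2+\frac{x_vy_u}2.$$

Thus $R=B+\frac12X$, where $\operatorname{rank}(B)\le2D+1\le r$ and $\|B\|_\infty\le3/2$. In particular, $\operatorname{rank}_{1/2}(R)\le r$.

Write $\epsilon=\frac12-2\eta$. The differences between points of an $\epsilon$-net for $R$ and points of an $\eta$-net for $B$ form a $(\frac12-\eta)$-net for $\frac12X$. By (1) and Theorem 4 with $\kappa=2\eta$,

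$$N_\epsilon(R)\,(1+3/\eta)^r\ge N_{1-2\eta}(X)\ge2^{2\eta^3D^2}.$$

Hence $\log N_\epsilon(R)=\Omega(r^2)$. ◀

## 6 Conclusion and Open Problems

At fixed radii, the gap between the general upper and lower bounds of [3] cannot be narrowed by any parameter that ignores the radius. Up to factors $(\log n)^{o(1)}$ in the logarithm, those bounds and monotonicity are the only constraints on the cover numbers of square sign matrices with distinct columns.

Theorem 15 uses the fact that the AND of two signs is within $1/2$ of an additive function. Does the quadratic lower bound hold when $\operatorname{rank}_{1/2}$ is replaced by $\operatorname{rank}_\delta$ for some $0<\delta<1/2$, and $\epsilon$ is a sufficiently small constant?

Our main examples are symmetric, so they say nothing about the effect of transposition. A recent counterexample to the duality conjecture for metric entropy [15] gives real matrices for which the logarithms of the two cover numbers differ by an unbounded factor, even after a constant change of radius. We do not know whether this can happen for sign matrices.
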